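\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Sharp Limits of Signal Injection for Sensorless PMSMs with Drifting Resistance and Unknown Mechanical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a torque-neutral current injection reveals about a loaded, non-salient Permanent Magnet Synchronous Machine of known inductance, when both the stator resistance and the (non-vanishing) speed are unknown functions of time.
For an injection $W\sin\lambda t$, at constant speed $\omega$ and constant torque current $i_q$, the answer depends on $\sigma=W\lambda/|\omega i_q|$.
We compare the motor with nearby ones whose speed and resistance drift at a small rate $\rho$, and whose voltage is disturbed by at most $\nu\ll\rho$.
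If $\sigma<1/2$, the magnet flux is ambiguous by an amount of order $\rho$, even for $\nu=0$.
If $\sigma>1/2$, the ambiguity has exact order $\rho^{1/(2\sigma)}\nu^{1-1/(2\sigma)}$.
Thus a finite injection permits exact reconstruction, but no amplitude or frequency recovers the error linear in $\nu$ that is available for constant resistance.
The lower bounds also hold for the torque error, under every deterministic controller-observer whose currents are loaded, regular and obey the corresponding slope bound.
Finally, for arbitrary Lipschitz speeds of known sign bounded by $\omega_{\max}$, half a period of undisturbed data determines flux, position and an arbitrary bounded resistance profile if $W\lambda>\omega_{\max}|i_q|$. This fails if the inequality is reversed.
\end{abstract}

\noindent\textbf{Keywords:} Nonlinear Observers $\cdot$ Input and Excitation Design $\cdot$ Unknown Inputs $\cdot$ Fundamental Limitations

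\section{Introduction}

A sensorless drive for a Permanent Magnet Synchronous Machine (PMSM) must infer the rotor state from stator voltages and currents.
It must also know the magnet flux in order to deliver a requested torque.
Since the flux and the stator resistance enter the voltage balance in almost the same way, a probing current is commonly added to separate them \cite{zhu}.

Bosso, Tilli and Conficoni \cite{bosso} gave a rigorous scheme of this kind which uses no mechanical model.
Building on \cite{tilli}, they treat the speed as an unknown input of constant sign and inject a sinusoid along the axis that produces no torque.
They prove regional practical stability for an unknown constant resistance, provided that the amplitude and the frequency of the injection are large enough.
Their motivation is that electrical parameters change with temperature, so it is natural to treat the resistance as an unknown input too. Two questions then arise:
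\begin{itemize}
\item is a strong injection needed only by one design, or by every design?
\item once the injection is strong enough, what accuracy can be reached?
\end{itemize}

We recall the closest results.
Local observability conditions for known parameters are given in \cite{koteich}, and sensorless control with resistance estimation and a known mechanical model in \cite{verrelli}.
Bernard and Praly \cite{bernard} study indistinguishability with no mechanical model. For known flux and constant resistance, they show that at most six solutions fit the data when the speed and the direct current do not vanish.
The idea of eliminating the resistance through reactive power goes back at least to \cite{peng}, and resistance-immune projections for reluctance machines are designed in \cite{vara}.
The recent method of \cite{zhou} finds the position without using any electrical parameter. Its analysis assumes zero direct current, and locally constant speed and resistance mismatch, and it does not separate flux from resistance.
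We know of no earlier necessary condition on the injection, and of no optimal error rate, for a time-varying resistance.

The present work answers both questions for a loaded, non-salient machine with known inductance.
The relevant quantity is the slope $\sigma$ at which the ratio $i_d/i_q$ falls, per radian of rotation.
If this slope stays below $1/2$ along a run, an arbitrarily slow drift of resistance and speed hides a flux error forever. No controller-observer producing such a run can regulate the torque exactly for all these motors.
For a sinusoid at constant speed the value $1/2$ is sharp. Above it, the best possible local flux error under a voltage disturbance $\nu$ has order $\nu^{1-1/(2\sigma)}$.
The exponent varies continuously with the injection and never reaches one.
A second sharp threshold, twice as large, governs uniqueness for all speed profiles. Above it, no regularity of the resistance is needed.
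Our positive results concern what the data determine. We do not construct a finite-dimensional observer attaining them.

The mechanism is a loss of smoothness at the zeros of the injected current.
Exponents given by a ratio of rates are familiar from invariant manifolds \cite{fenichel} and turning point problems \cite{berger}, and we borrow that viewpoint.
Bounding the error of every estimator by a pair of indistinguishable objects is the standard argument of optimal recovery \cite{micchelli}.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:model} states the problem.
Section~\ref{sec:main} contains the constructions and the main results.
Section~\ref{sec:num} evaluates them on the benchmark of \cite{bosso}, and Section~\ref{sec:end} lists what remains open.

\section{Notation and Useful Results}\label{sec:not}

\subsection{Notation}
Planar vectors are complex numbers, with imaginary unit $j$.
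The symbol $\|\cdot\|$ is the essential supremum norm, $\Lip$ is the Lipschitz constant in time, and $W^{2,\infty}$ is the space of bounded functions with bounded Lipschitz derivative.
A dot denotes a time derivative and a prime a derivative with respect to the rotor angle.
Physical units are fixed once and for all.
Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Interpolation Inequalities}
We use Landau's inequality on the line and its version on a compact interval:
\begin{equation}\label{eq:landau}
\|\delta'\|\le 2\sqrt{\|\delta\|\,\|\delta''\|},\qquad
\|\delta'\|\le C\Big(\|\delta\|+\sqrt{\|\delta\|\,\|\delta''\|}\Big),
\end{equation}
respectively. In the second one, $C$ depends only on the length of the interval.

\section{Model Formulation and Problem Statement}\label{sec:model}

We take the model of \cite{bosso}, with a time-varying resistance $R$ and a voltage disturbance $n$:
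\begin{equation}\label{eq:model}
u-L\frac{di}{dt}=R(t)\,i+j\omega\varphi e^{j\theta}+n(t),\qquad \dot\theta=\omega .
\end{equation}
The voltage $u$, the locally absolutely continuous current $i$ and the inductance $L$ are known.
The flux $\varphi$ is an unknown constant.
With $i=(i_d+ji_q)e^{j\theta}$ and $p$ pole pairs, the torque is $T=\frac32p\varphi i_q$.

A \emph{motor} is a tuple $(\varphi,\theta(\cdot),R(\cdot),n(\cdot))$ with $n$ bounded and measurable.
Fix $0<\varphi_{\min}<\varphi_{\max}$ and $0<\omega_{\min}<\omega_{\max}$.
All motors are required to satisfy the following.

\begin{assumption}\label{as:motor}
The flux lies in $[\varphi_{\min},\varphi_{\max}]$.
The speed is Lipschitz and $\omega_{\min}\le|\omega|\le\omega_{\max}$.
The resistance is measurable and bounded, with positive infimum.
\end{assumption}

The condition on the speed is the Lipschitz form of Assumption~1 in \cite{bosso}.
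We single out a \emph{reference} motor and data $(u,i)$ that solve \eqref{eq:model} for it.
By complex conjugation we may and do assume that its speed is positive.
It is \emph{interior} if $\varphi_{\min}<\varphi<\varphi_{\max}$ and $\omega_{\min}<\inf\omega\le\sup\omega<\omega_{\max}$.

\begin{assumption}\label{as:run}
On the time interval considered, the current $i_q$ of the reference motor is bounded, Lipschitz and bounded away from zero, and $i_d/i_q\in W^{2,\infty}$.
\end{assumption}

Since $\theta$ is increasing, we can regard
\[
x:=i_d/i_q
\]
as a function of $\theta$. It still belongs to $W^{2,\infty}$, and $x'=\dot x/\omega$.

A second motor, written with tildes, is a \emph{twin} on an interval if the same data $(u,i)$ solve \eqref{eq:model} for it almost everywhere on that interval.
It is a \emph{$\rho$-neighbor} of the reference if
\[
\max\big\{|\tilde\varphi-\varphi|,\ \|\tilde\theta-\theta\|,\ \|\tilde\omega-\omega\|,\ \|\tilde R-R\|,\ \Lip(\tilde\omega-\omega),\ \Lip(\tilde R-R)\big\}\le\rho .
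\]
When $\omega$ and $R$ are constant, $\rho$ bounds in particular the drift rates of $\tilde\omega$ and $\tilde R$.
The problem is to find how far a twin can be from the reference.
The answer will be expressed through
\begin{equation}\label{eq:Delta}
\Delta_\sigma(\rho,\nu):=
\begin{cases}
\rho, & 0<\sigma<1/2,\\[2pt]
\rho^{\frac1{2\sigma}}\,\nu^{1-\frac1{2\sigma}}, & \sigma>1/2 .
\end{cases}
\end{equation}

\section{The Limits of Signal Injection}\label{sec:main}

\subsection{A Scalar Equation for Twins}
For a second motor set $\delta:=\tilde\theta-\theta$, regarded as a function of $\theta$, so that $\tilde\omega=(1+\delta')\omega$. Set also
\[
m=1+\kappa:=\varphi/\tilde\varphi,\qquad F(x,\delta):=x\cos\delta+\sin\delta,\qquad E(x,\delta):=\partial_\delta F=\cos\delta-x\sin\delta .
\]

\begin{lemma}\label{lem:red}
Every twin satisfies
\begin{equation}\label{eq:twin}
(1+\delta')F(x,\delta)-mx=f,
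\end{equation}
with $|f|\le(1+|x|)\,|n-\tilde n|/(\omega\tilde\varphi)$, and its torque is $\tilde T=TE(x,\delta)/m$.
Conversely, given $m>0$ and $\delta\in W^{2,\infty}$, define $f$ by \eqref{eq:twin}. Then $\tilde\varphi=\varphi/m$, $\tilde\theta=\theta+\delta$ and
\begin{equation}\label{eq:Rn}
\tilde R=R-\frac{\omega\tilde\varphi}{i_q}\big((1+\delta')\cos\delta-m\big),\qquad \tilde n=n+\omega\tilde\varphi fe^{j\theta}
\end{equation}
define a twin, provided that they satisfy Assumption~\ref{as:motor}.
\end{lemma}
\begin{proof}
Let $r=R-\tilde R$ and $N_d+jN_q=(n-\tilde n)e^{-j\theta}$.
The right-hand sides of \eqref{eq:model} for the two motors agree if and only if
\begin{equation}\label{eq:dq}
ri_d+N_d=-\tilde\omega\tilde\varphi\sin\delta,\qquad ri_q+\omega\varphi+N_q=\tilde\omega\tilde\varphi\cos\delta .
\end{equation}
Eliminating $r$ gives \eqref{eq:twin} with $\omega\tilde\varphi f=xN_q-N_d$.
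For the converse take $N_q=0$ and solve for $r$ and $N_d$.
Finally, $\operatorname{Im}(ie^{-j\tilde\theta})=i_qE$.
\end{proof}

Equation \eqref{eq:twin} is the reactive power balance.
Its linearization is $x\delta'+\delta=\kappa x+f$.
Near a zero $\theta_2$ where $x'=-\sigma$, the homogeneous solutions behave like $|\theta-\theta_2|^{1/\sigma}$, which has a bounded second derivative when $\sigma<1/2$ and an unbounded one for general $\sigma>1/2$.
The next two subsections turn this observation into estimates for the nonlinear equation.

\subsection{Construction of Twins by Relaxation}
We avoid the singularities of \eqref{eq:twin} by evolving $\delta$ in an artificial time $s$.
Letting $s\to\infty$ produces exact twins. Stopping at a finite time trades the residual $f$ against the size of $\delta''$.

\begin{lemma}\label{lem:relax}
Let $x\in W^{2,\infty}(\mathbb R)$ satisfy $\|x\|,\|x'\|,\|x''\|\le X$ and $-x'\le\sigma$, where $X\ge1$ and $\sigma>0$.
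There are $\kappa_0,C>0$, depending only on $X$ and $\sigma$, such that for $0<\kappa\le\kappa_0$ equation \eqref{eq:twin} has a solution $(\delta,f)$ with $\|\delta\|\le2X\kappa$ in each of the following cases.
\begin{enumerate}
\item[a)] If $\sigma<1/2$, one can take $f=0$ and $\|\delta'\|+\|\delta''\|\le C\kappa$.
\item[b)] If $\sigma>1/2$, $S\ge0$ and $\Lambda:=\kappa e^{(2\sigma-1)S}\le\kappa_0$, one can take $\|f\|\le2X\kappa e^{-S}$ and $\|\delta'\|+\|\delta''\|\le C\Lambda$.
\item[c)] If $\sigma<1$ and $x$ is smooth and periodic, one can take $f=0$ almost everywhere, with $\delta$ Lipschitz, of the same period, and $\|\delta'\|\le C\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $x$ is smooth and that each of its derivatives is bounded. Consider
\begin{equation}\label{eq:pde}
\partial_s\delta+(1+\delta')F(x,\delta)-mx=0,\qquad \delta(0,\cdot)=0 .
\end{equation}
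The characteristics $d\theta/ds=F$, $d\delta/ds=mx-F$ exist for all $s$.
The Jacobian of their $\theta$-component has logarithmic derivative $x'\cos\delta+E\delta'$.
Hence the solution stays smooth, with bounded derivatives, as long as $\delta'$ stays bounded.

Put $v=\delta'$, $w=\delta''$, $f=-\partial_s\delta$ and $D=\partial_s+F\partial_\theta$.
Then \eqref{eq:twin} holds for each $s$, and differentiation of \eqref{eq:pde} gives
\begin{align}
D\delta&=\kappa x+x(1-\cos\delta)-\sin\delta,\label{eq:D0}\\
Df&=-(1+v)E\,f,\qquad f(0,\cdot)=-\kappa x,\label{eq:Df}\\
Dv&=-\big(x'\cos\delta+(1+v)E\big)v+(m-\cos\delta)x',\label{eq:D1}\\
Dw&=-\big(2x'\cos\delta+(1+3v)E\big)w+\big(m-(1+v)\cos\delta\big)x''+(1+v)(2x'\sin\delta+Fv)v.\label{eq:D2}
\end{align}
For small $\kappa$, the right side of \eqref{eq:D0} is negative at $\delta=2X\kappa$ and positive at $\delta=-2X\kappa$.
Thus $\|\delta\|\le2X\kappa$, so that $E=1+O(\kappa)$ and $x'\cos\delta\ge-\sigma$.

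For a) and b), work on an interval $[0,s_1]$ on which $\|w\|\le1$, and put $U(s)=\|w(s,\cdot)\|/\kappa$.
By \eqref{eq:landau}, $\|v\|\le C\kappa\sqrt U\le C\sqrt\kappa$.
Integrating \eqref{eq:D2} and \eqref{eq:Df} along characteristics, we obtain
\begin{equation}\label{eq:duh}
U(s)\le C\int_0^se^{\gamma(s-\xi)}\big(1+\sqrt{U(\xi)}\big)d\xi,\qquad
\|f(s,\cdot)\|\le X\kappa e^{-(1-C\sqrt\kappa)s},
\end{equation}
where $\gamma=2\sigma-1+C\sqrt\kappa$.

In case a), $\gamma\le\sigma-1/2<0$ for small $\kappa$.
Then $\sup U\le C(1+\sqrt{\sup U})$, so $U\le C$ independently of $s_1$.
For small $\kappa$ this strictly improves the bound $\|w\|\le1$, which therefore holds for all $s$.
Since $\partial_s\delta=-f$ decays exponentially, $\delta(s,\cdot)$ converges uniformly, and in $C^1$ by \eqref{eq:landau}.
The limit has the stated properties.

In case b), $\gamma\ge2\sigma-1>0$.
For $V=\sup_{s\le s_1}e^{-\gamma s}U(s)$, inequality \eqref{eq:duh} gives
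\[
V\le C\int_0^\infty\big(e^{-\gamma\xi}+e^{-\gamma\xi/2}\sqrt V\big)d\xi\le C(1+\sqrt V),
\]
so $V\le C$.
Moreover $\sqrt\kappa\,S\le\sqrt{\kappa_0}\,Se^{-(\sigma-1/2)S}$, so $e^{C\sqrt\kappa S}\le2$ if $\kappa_0$ is small.
Hence $\|w\|\le C\Lambda<1$ on $[0,\min\{s_1,S\}]$, and the solution reaches $s=S$.
The function $\delta(S,\cdot)$ has the stated properties, by \eqref{eq:duh} and \eqref{eq:landau}.

For general $x$ in a) and b), mollify $x$. This preserves the hypotheses.
By the Arzel\`a--Ascoli theorem, a subsequence of the resulting solutions converges locally in $C^1$, and all bounds pass to the limit.

In case c), suppose $\|v\|\le(1-\sigma)/4$.
For small $\kappa$ the damping coefficient in \eqref{eq:D1} is at least $(1-\sigma)/2$, and the forcing is $O(\kappa)$.
Thus $\|v\|\le C\kappa$, and this persists for all $s$.
By \eqref{eq:Df}, $f$ decays exponentially.
So $\delta$ converges uniformly and $v$ converges weakly-$*$, which suffices to pass to the limit in \eqref{eq:twin}.
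Periodicity follows from uniqueness for \eqref{eq:pde}.
\end{proof}

\subsection{Rigidity on a Half-Wave}
A \emph{half-wave} is an interval $[\theta_1,\theta_2]$ such that $x>0$ in its interior, $x(\theta_1)=x(\theta_2)=0$, and $x'(\theta_1)>0>x'(\theta_2)$.
Its \emph{final slope} is $\sigma:=-x'(\theta_2)$.
In this subsection all functions and norms are restricted to a fixed half-wave.

\begin{lemma}\label{lem:unique}
Let $x'(\theta_1)\ge1$, and let $\delta\in C^1$ solve \eqref{eq:twin} with $f=0$ and $m>0$.
If $g:=1+\delta'$ is positive and $g(\theta_2)<\sigma$, then $m=1$ and $\delta$ is a constant multiple of $2\pi$.
\end{lemma}
\begin{proof}
With $\beta=\arctan x$ and $\psi=\beta+\delta$, the equation reads
\begin{equation}\label{eq:sine}
g\sin\psi=m\sin\beta .
\end{equation}
After shifting $\delta$ by a multiple of $2\pi$, we have $\psi\in(0,\pi)$ in the interior and $\psi\in\{0,\pi\}$ at the ends.
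There $\psi'=x'+g-1$, which is positive at $\theta_1$ and negative at $\theta_2$.
This excludes the value $\pi$ at both ends, so $\delta(\theta_1)=\delta(\theta_2)=0$.

In the interior $\delta'=m\sin\beta/\sin(\beta+\delta)-1$, and near $\theta_1$ both $\beta$ and $\psi$ lie in $(0,\pi/2)$.
Thus, near $\theta_1$, $\delta>0$ implies $\delta'<0$ if $m\le1$, and $\delta<0$ implies $\delta'>0$ if $m\ge1$.
As $\delta(\theta_1)=0$, it follows that near $\theta_1$ we have $\delta\le0$ if $m\le1$, and $\delta\ge0$ if $m\ge1$.
If $m=1$, uniqueness for the differential equation in the interior gives $\delta\equiv0$.

Suppose $m\ne1$.
At each interior zero of $\delta$ we have $\delta'=m-1$, so $(m-1)\delta$ never becomes negative.
Since $\delta(\theta_2)=0$, this forces $(m-1)(g(\theta_2)-1)\le0$.
On the other hand, dividing \eqref{eq:sine} by $\theta-\theta_2$ and letting $\theta\to\theta_2$ gives $g(g-1-\sigma)=-m\sigma$, that is,
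\[
(g-1)(\sigma-g)=(m-1)\sigma\qquad\text{at }\theta_2 .
\]
Because $g(\theta_2)<\sigma$, we obtain $(m-1)(g(\theta_2)-1)>0$, a contradiction.
\end{proof}

The quantitative version rests on a linear equation.
Call a half-wave \emph{informative} if $\sigma>1$, or if $\sigma>1/2$ and $x$ is concave on it.
Write $y=\theta_2-\theta$.

\begin{lemma}\label{lem:lin}
Fix an informative half-wave, $B>0$ and $\bar\alpha\in(\max\{1,1/\sigma\},2)$.
There are $\eta,y_0,c,C>0$ with the following property.
Let $b$ satisfy $\|b-1\|\le\eta$ and $\|b'\|\le B$. Then $\alpha_b:=b(\theta_2)/\sigma\le\bar\alpha$, and there is a function $G$, with locally Lipschitz derivative in the interior, such that
\begin{equation}\label{eq:G}
0\le G\le C,\qquad G''\le-c\,y^{\alpha_b-2}\quad\text{for almost every }y\in(0,y_0).
\end{equation}
Moreover, every Lipschitz solution of $x\delta'+b\delta=\kappa x+f$ satisfies $\|\delta-\kappa G\|\le2\|f\|$.
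\end{lemma}
\begin{proof}
Take $\eta\le1/2$ so small that $\alpha_b\le\bar\alpha$. Fix an interior point $\theta_0$ and put
\[
\mu(\theta)=\exp\int_{\theta_0}^\theta\frac bx,\qquad H(\theta)=\int_{\theta_1}^\theta\mu,\qquad G=\frac H\mu .
\]
Let $\alpha_0=b(\theta_1)/x'(\theta_1)>0$.
Since $x'$ and $b$ are Lipschitz, $b/x-\alpha_0/(\theta-\theta_1)-\alpha_b/y$ is bounded uniformly in $b$. Hence, uniformly in $b$,
\begin{equation}\label{eq:mu}
\mu\asymp(\theta-\theta_1)^{\alpha_0}y^{-\alpha_b},\qquad H\le Cy^{1-\bar\alpha}.
\end{equation}
A solution satisfies $(\mu\delta)'=\kappa\mu+\mu'f/b$, and $\mu\delta\to0$ at $\theta_1$.
As $\mu$ is increasing and $b\ge1/2$, integration gives $|\delta-\kappa G|\le2\|f\|$.
Likewise $\mu=\mu'x/b$ gives $0\le G\le2\|x\|$.

Put $Y=x\mu-(x'+b)H$. Direct differentiation shows that
\begin{equation}\label{eq:Y}
Y'=-(x''+b')H,\qquad Y(\theta_1)=0,\qquad G''=-\frac{bY+b'xH}{x^2\mu}.
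\end{equation}
By \eqref{eq:mu}, $Y$ has a limit at $\theta_2$, namely
\[
K(b)=-\int_{\theta_1}^{\theta_2}(x''+b')H ,
\]
and $|Y-K(b)|+xH\le Cy^{2-\bar\alpha}$.

We claim that $K(1)>0$.
If $x$ is concave, this holds because $H>0$ and $x''\le0$ is not identically zero.
If $\sigma>1$ and $b\equiv1$, then $\alpha_b<1$, so $x\mu\to0$ at $\theta_2$ and $K(1)=(\sigma-1)H(\theta_2)>0$.

Now let $b_k\to1$ uniformly with $\|b_k'\|\le B$.
Then $b_k'\to0$ weakly-$*$, while the corresponding functions $H$ converge in $L^1$, by \eqref{eq:mu} and dominated convergence.
Hence $K(b_k)\to K(1)$.
It follows that $K(b)\ge K(1)/2$ for all allowed $b$ when $\eta$ is small.
For small $y$, the numerator $bY+b'xH$ in \eqref{eq:Y} is then bounded below by a positive constant, and $x^2\mu\asymp y^{2-\alpha_b}$. This proves \eqref{eq:G}.
\end{proof}

\begin{lemma}\label{lem:holder}
Fix an informative half-wave and $B>0$. There are $\eta,C>0$ such that every solution of \eqref{eq:twin} with
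\[
\|\delta\|+\|\delta'\|\le\eta,\qquad\|\delta''\|\le\rho\le B,\qquad\|f\|\le\nu\le\eta\rho,\qquad\rho>0,
\]
satisfies $|\kappa|+\|\delta\|\le C\Delta_\sigma(\rho,\nu)$.
\end{lemma}
\begin{proof}
We may assume $\nu>0$, since the case $\nu=0$ follows by taking a limit.
Equation \eqref{eq:twin} is exactly
\[
x\delta'+b\delta=\kappa x+f,\qquad b=(1+\delta')\int_0^1E(x,\xi\delta)\,d\xi .
\]
Here $\|b-1\|\le C(\|\delta\|+\|\delta'\|)$ and $\|b'\|\le C(1+B)$, so Lemma~\ref{lem:lin} applies for small $\eta$.

Set $\tau=\sqrt{\nu/\rho}$, and reduce $\eta$ so that $3\tau<\min\{y_0,1\}$.
Take second differences at the points $y=\tau,2\tau,3\tau$.
That of $\delta$ has modulus at most $\rho\tau^2$, and that of $\delta-\kappa G$ at most $8\nu=8\rho\tau^2$.
By \eqref{eq:G}, that of $G$ has modulus at least $c\tau^{\alpha_b}$.
Therefore $|\kappa|\le C\rho\tau^{2-\alpha_b}$.
Since $\|\delta\|\le C(|\kappa|+\nu)$, we get
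\begin{equation}\label{eq:pre}
|\kappa|+\|\delta\|\le C\rho\tau^{2-\alpha_b}.
\end{equation}

It remains to replace $\alpha_b$ by $1/\sigma$.
By \eqref{eq:pre} and \eqref{eq:landau}, $\|\delta\|+\|\delta'\|\le C\tau^{1-\bar\alpha/2}$.
Hence $|\alpha_b-1/\sigma|\le C\tau^{1-\bar\alpha/2}$, and $\tau^{-|\alpha_b-1/\sigma|}$ is bounded.
Finally, $\rho\tau^{2-1/\sigma}=\Delta_\sigma(\rho,\nu)$.
\end{proof}

\subsection{Main Results}
We begin with the lower bound, which needs no particular waveform.

\begin{theorem}\label{th:lower}
Let an interior reference motor with $n=0$ satisfy Assumption~\ref{as:run} on $[0,\infty)$.
Suppose that $-x'\le\sigma$ along the whole run, with $\sigma>0$ and $\sigma\ne1/2$.
Then there are $c,c_0,\rho_0>0$ such that, for all $0<\rho\le\rho_0$ and $0\le\nu\le c_0\rho$, some $\rho$-neighbor with $\|\tilde n\|\le\nu$ is a twin on $[0,\infty)$ and satisfies
\[
|\tilde\varphi-\varphi|\ge c\,\Delta_\sigma(\rho,\nu),\qquad
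\limsup_{t\to\infty}|\tilde T(t)-T(t)|\ge c\,\Delta_\sigma(\rho,\nu).
\]
\end{theorem}
\begin{proof}
Extend $x$ to $\theta<\theta(0)$ by letting $x'$ go linearly to zero over one radian and then remain zero.
The hypotheses of Lemma~\ref{lem:relax} then hold for some $X$.
Let $c_1>0$ be a small constant.

If $\sigma<1/2$, apply Lemma~\ref{lem:relax}a) with $\kappa=c_1\rho$.
If $\sigma>1/2$, the case $\nu=0$ is trivial. Otherwise apply Lemma~\ref{lem:relax}b) with
\[
S=\frac1{2\sigma}\log\frac\rho\nu,\qquad\kappa=c_1\Delta_\sigma(\rho,\nu),
\]
so that $\Lambda=c_1\rho$ and $\kappa e^{-S}=c_1\nu$.
In both cases $\|\delta\|+\|\delta'\|+\|\delta''\|\le Cc_1\rho$ and $\|f\|\le2Xc_1\nu$.
For small $c_0$ we also have $\|f\|\le\kappa/(4X)$.

Define a motor by \eqref{eq:Rn}.
Since $\omega$ and $1/i_q$ are bounded and Lipschitz, it is a $\rho$-neighbor with $\|\tilde n\|\le\nu$ when $c_1$ is small.
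It satisfies Assumption~\ref{as:motor} when $\rho_0$ is small, so it is a twin.
Taking $\kappa\le1$, we have $\varphi-\tilde\varphi\ge\varphi\kappa/2$.

As $\|\delta\|\le2X\kappa$, every angular interval of length $8X$ contains a point where $|\delta'|\le\kappa/2$.
At such a point $m-(1+\delta')\cos\delta>0$, and \eqref{eq:twin} gives
\[
(1+\delta')\,x\sin\delta=x^2\big(m-(1+\delta')\cos\delta\big)+xf\ge-\kappa/4 .
\]
Hence $E\le1+\kappa/2$ and $\tilde T/T=E/m\le1-\kappa/4$.
This happens at arbitrarily large times, and $|T|$ is bounded away from zero.
\end{proof}

By a \emph{controller-observer} we mean any deterministic causal rule that uses the measured current and given reference signals to produce $u$, a flux estimate $\hat\varphi$ and a torque request $T^*$.
It may be discontinuous or infinite-dimensional, and it may contain a speed loop.

\begin{corollary}\label{cor:ctrl}
Suppose that a closed-loop run of a controller-observer satisfies the hypotheses of Theorem~\ref{th:lower}, and let $\rho,\nu$ be as there.
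For each of the errors $\hat\varphi-\varphi$ and $T^*-T$, there is a closed-loop run, on a $\rho$-neighbor with disturbance at most $\nu$, along which the modulus of that error has upper limit at least $\frac c2\Delta_\sigma(\rho,\nu)$.
\end{corollary}
\begin{proof}
The same signals $(u,i,\hat\varphi,T^*)$ form a closed-loop run for the reference and for its twin, and both motors are $\rho$-neighbors.
Apply the triangle inequality.
\end{proof}

If the hypotheses hold only for $t\ge t_0$, the corollary applies to the closed loop started at $t_0$ from the controller state reached at that time.
It does not exclude a design that learns the flux from an earlier strong probe and stores it.

For the converse, call a half-wave \emph{steep} if the time derivative satisfies $|\dot x|>\omega_{\max}$ at both ends.
A steep half-wave has both angular slopes larger than one in modulus, so it is informative.

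\begin{theorem}\label{th:upper}
Let the reference satisfy Assumption~\ref{as:run} on a half-wave with final slope $\sigma$.
Consider twins on this half-wave with $\|n\|,\|\tilde n\|\le\nu$, and put $\mathcal E=|\tilde\varphi-\varphi|+\|\tilde\theta-\theta\|$, with angles compared modulo $2\pi$.
\begin{enumerate}
\item[a)] If the half-wave is informative, there are $C,c_0,\rho_0>0$ such that, for $0<\rho\le\rho_0$ and $\nu\le c_0\rho$, every twin that is a $\rho$-neighbor has $\mathcal E\le C\Delta_\sigma(\rho,\nu)$.
\item[b)] If it is steep and $\nu=0$, every twin with positive speed has $\mathcal E=0$ and $\tilde R=R$ almost everywhere.
If moreover the half-wave lasts less than $\pi/(2\omega_{\max})$, no twin has negative speed.
\item[c)] If it is steep, then for each $M$ there are $C,\nu_0>0$ such that, for $\nu\le\nu_0$, every twin with positive speed and $\Lip\tilde\omega\le M$ has $\mathcal E\le C\nu^{1-1/(2\sigma)}$.
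\end{enumerate}
The constants do not depend on the resistances or on the disturbances.
\end{theorem}
\begin{proof}
a) Since $\delta'=(\tilde\omega-\omega)/\omega$, a $\rho$-neighbor has $\|\delta\|+\|\delta'\|+\|\delta''\|\le C\rho$.
Lemma~\ref{lem:red} gives $\|f\|\le C\nu$, and Lemma~\ref{lem:holder} applies.

b) Steepness gives $x'(\theta_1)>1$ and, at $\theta_2$, $g=\tilde\omega/\omega\le\omega_{\max}/\omega<\sigma$.
Lemma~\ref{lem:unique} yields $\mathcal E=0$, and then \eqref{eq:dq} yields $\tilde R=R$.
If $\tilde\omega<0$, then $\delta$ is strictly decreasing, and \eqref{eq:twin} forces $\sin\delta=0$ at both ends.
Hence $\int(\omega+|\tilde\omega|)\,dt\ge\pi$ over the half-wave, which must last at least $\pi/(2\omega_{\max})$.

c) Modulo $2\pi$, the functions $\delta$ of these twins are bounded in $W^{2,\infty}$ by some $B$, and $m$ ranges in a compact subset of $(0,\infty)$.
Along any sequence with $\nu\to0$, a subsequence of $(\delta,m)$ converges in $C^1\times\mathbb R$.
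The limit solves \eqref{eq:twin} with $f=0$ and satisfies $\omega_{\min}/\omega\le g\le\omega_{\max}/\omega$.
By Lemma~\ref{lem:unique}, its $\delta$ vanishes modulo $2\pi$.
Hence for small $\nu$ all these twins satisfy $\|\delta\|+\|\delta'\|\le\eta$ after a shift, and Lemma~\ref{lem:holder} applies with $\rho=B$.
\end{proof}

In b) and c), an estimator attains the bound by returning any motor of the stated class that fits the data.
We now specialize to the currents that the scheme of \cite{bosso} aims to impose under a constant torque request:
\begin{equation}\label{eq:sin}
i_d=W\sin\lambda t,\qquad i_q\ \text{constant and non-zero},\qquad W,\lambda>0 .
\end{equation}

\begin{theorem}\label{th:sharp}
Let the reference motor have $n=0$ and rotor-frame currents \eqref{eq:sin}.
\begin{enumerate}
\item[a)] Let it be interior with constant speed, and let $\sigma=W\lambda/(\omega|i_q|)\ne1/2$.
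Let $A(\rho,\nu)$ be the supremum of $|\tilde\varphi-\varphi|$ over the $\rho$-neighbors with $\|\tilde n\|\le\nu$ that are twins on $[0,\infty)$.
For all sufficiently small $\rho$ and $\nu/\rho$,
\[
A(\rho,\nu)\asymp\Delta_\sigma(\rho,\nu).
\]
\item[b)] If $W\lambda>\omega_{\max}|i_q|$, then for every speed and resistance profile the reference is the only undisturbed twin with positive speed on each half-wave, up to multiples of $2\pi$ in the angle.
\item[c)] If $W\lambda<\omega_{\max}|i_q|$, there is a reference with constant resistance and smooth periodic speed that has an undisturbed twin on $[0,\infty)$ with a different flux.
The speed and the resistance of the twin are smooth and periodic.
Both speeds can be taken uniformly as close as desired to any $\omega_0\in(\omega_{\min},\omega_{\max})$ with $W\lambda<\omega_0|i_q|$.
\end{enumerate}
\end{theorem}
\begin{proof}
a) Here $\sup(-x')=\sigma$, and every half-wave is concave with final slope $\sigma$.
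The lower bound is Theorem~\ref{th:lower}.
The upper bound is Theorem~\ref{th:upper}a) if $\sigma>1/2$, and the definition of a neighbor if $\sigma<1/2$.

b) Every half-wave is steep, so Theorem~\ref{th:upper}b) applies.

c) Fix $\varphi\in(\varphi_{\min},\varphi_{\max})$ and a constant $R>0$.
In this proof primes refer to $\vartheta=\omega_0t$, so that $\|x'\|=\sigma:=W\lambda/(\omega_0|i_q|)<1$.
For small $\kappa$, Lemma~\ref{lem:relax}c) gives a periodic Lipschitz $\delta$ with $(1+\delta')F=mx$ and $\|\delta\|+\|\delta'\|\le C\kappa$.
It vanishes at the zeros of $x$.
Elsewhere it is smooth, and
\[
k:=F/x=m/(1+\delta')=1+O(\kappa).
\]

We first show that $\delta'$ has a non-zero limit at each zero $\vartheta_*$ of $x$.
Put $x_*'=x'(\vartheta_*)=\pm\sigma$. As $\vartheta\to\vartheta_*$,
\[
xk'=x'(\cos\delta-k)+E\,(m/k-1)=h(k)+o(1),\qquad h(k):=x_*'(1-k)+m/k-1 .
\]
On a fixed neighborhood of $1$, which contains the range of $k$ for small $\kappa$, we have $dh/dk\le-(1-\sigma)/2$.
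Since $h(1)=\kappa$, the function $h$ has exactly one zero $k_*$ there.
On either side of $\vartheta_*$, the variable $\xi=\int|d\vartheta|/|x|$ tends to infinity, and $dk/d\xi=\pm(h(k)+o(1))$.
With the plus sign, $k_*$ attracts $k$.
With the minus sign, $k$ would leave the neighborhood unless it tended to $k_*$.
Thus $k\to k_*$ from both sides, and $\delta'\to\ell:=m/k_*-1$.
We have $\ell\ne0$, because $h(m)=-\kappa x_*'\ne0$.
The definition of $k$ also gives $k_*=1+\ell/x_*'$.

We now smooth $\delta$ and absorb the change into the speed.
Let $\chi$ be smooth, equal to one near $0$, and supported in $(-1,1)$.
On the interval $|\vartheta-\vartheta_*|\le a$ around each zero, set
\[
\hat\delta=\delta+\chi\Big(\frac{\vartheta-\vartheta_*}{a}\Big)\big(\ell(\vartheta-\vartheta_*)-\delta\big),\qquad
\hat k=\frac{F(x,\hat\delta)}{x},\qquad
\Omega=\frac{\hat\delta'\,\hat k}{m-\hat k}.
\]
Elsewhere set $\hat\delta=\delta$ and $\Omega=1$.
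The functions $\hat\delta$ and $\hat k$ are smooth, because the zeros of $x$ are simple.
As $a\to0$, we have $\hat\delta'\to\ell$ and $\hat k\to k_*$ uniformly on these intervals, and $m-k_*=\ell k_*\ne0$.
Hence $\Omega\to1$ uniformly.
Also $\Omega=1$ near the ends of the intervals, so $\Omega$ is smooth and periodic.
By construction,
\[
(\Omega+\hat\delta')F(x,\hat\delta)=m\,\Omega\,x .
\]
This is \eqref{eq:twin} with $f=0$ for the reference speed $\omega=\omega_0\Omega$, since $d\hat\delta/d\theta=\hat\delta'/\Omega$.
Define $i$ by \eqref{eq:sin} and $u$ by \eqref{eq:model}.
For small $\kappa$ and $a$, Lemma~\ref{lem:red} gives the required twin.
\end{proof}

In c) the accelerations are bounded, as in \cite{bosso}, but they may be large.
For $W\lambda/(\omega_0|i_q|)\in(1/2,1)$, part a) shows that a constant speed is locally identifiable, while part c) shows that an arbitrarily small speed ripple can destroy this property.

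The loss in \eqref{eq:Delta} is caused by the drift of the resistance.
Indeed, in the setting of a), suppose that $r=R-\tilde R$ is constant and that $\rho$ is small.
Then \eqref{eq:dq} gives
\[
\delta=-\frac{ri_d}{\omega\varphi}+O(r^2+\nu),\qquad
\dot\delta=\kappa\omega+\frac{ri_q}{\tilde\varphi}+O(r^2+\nu).
\]
A second difference at the times $0,\pi/(2\lambda),\pi/\lambda$ yields $|r|\le C(r^2+\nu)$, so $r=O(\nu)$.
Comparing $\delta(0)$ with $\delta(\pi/\lambda)$ then yields $\kappa=O(\nu)$.
Hence the error is linear in $\nu$ for every $W,\lambda>0$.
For any fixed small drift rate $\rho>0$ and any $\sigma\neq1/2$, instead, $A(\rho,\nu)/\nu\to\infty$ as $\nu\to0$.

\section{Numerical Example}\label{sec:num}

We evaluate Theorem~\ref{th:sharp} on the UAV motor of \cite{bosso}, assuming that the currents \eqref{eq:sin} are tracked exactly. No simulation is involved.
That motor has $p=12$ and a nominal speed of $7000$~rpm, which gives an electrical frequency of $1.4$~kHz. The injection frequency is $2$~kHz.
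At nominal speed,
\[
\sigma=\frac{W}{0.7\,|i_q|},\qquad 1-\frac1{2\sigma}=1-0.35\,\frac{|i_q|}{W}.
\]
Table~\ref{tab:ex} lists some values, together with the relative increase $W^2/(2i_q^2)$ of the copper losses.

\begin{table}[h]
\centering
\caption{Optimal exponent of the flux error at nominal speed}\label{tab:ex}
\begin{tabular}{cccc}
\hline
$W/|i_q|$ & $\sigma$ & Exponent of $\nu$ & Additional losses\\
\hline
$0.25$ & $0.36$ & $0$ (not identifiable) & $3.1\%$\\
$0.50$ & $0.71$ & $0.30$ & $12.5\%$\\
$1.00$ & $1.43$ & $0.65$ & $50\%$\\
$2.00$ & $2.86$ & $0.825$ & $200\%$\\
\hline
\end{tabular}
\end{table}

The local threshold is $W=0.35|i_q|$.
If $\omega_{\max}$ is the nominal speed, the threshold for all speed profiles is $W=0.7|i_q|$.
In terms of the perturbation parameter $\varepsilon=1/\lambda$ of \cite{bosso}, exact reconstruction under drift is impossible for $\varepsilon>2W/(\omega|i_q|)$, and above the threshold the optimal exponent is $1-\varepsilon\omega|i_q|/(2W)$.
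These are asymptotic statements. In particular, the error floor is proportional to $\rho$, and may be very small for a purely thermal drift.

\section{Conclusions and Future Works}\label{sec:end}

When the resistance of a loaded PMSM may drift, a sufficiently steep injection is required by the data themselves, whatever the observer.
For sinusoidal injection we found the local threshold at constant speed, the threshold for arbitrary speed profiles, and the exact local order of the flux error under voltage disturbances.
The two equality cases are not decided here.
It also remains open to build a finite-dimensional controller-observer that attains the optimal exponent, and to treat smoother drift classes, a drifting flux and salient machines.

\end{document}
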